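# Zero counts and the limits of lasso-penalized Poisson log-normal network analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene regulatory networks can be estimated from single-cell counts by maximizing the lasso-penalized likelihood of a mixture Poisson log-normal (MPLN) model. Tang, Wang, Xiao and Xi proved support recovery for a fixed number of genes and left the high-dimensional case open. We show that zero counts limit any extension. Consider $n$ cells and $p$ genes with $Cn\log n\le p\le e^{cn}$, known and bounded means, proportions and library sizes, and well-conditioned true precision matrices. With high probability, every global maximizer of the penalized likelihood, or of its variational bound, has at least $cnp/\log p$ edges. This holds for every tuning parameter $\lambda\le e^{cp/n}$, even if all genes are independent. Under eigenvalue constraints, and for true networks of total weight at most $n\sqrt p$, the penalized likelihood fails in the same way when $\lambda\le c\sqrt p/n$. The order $\sqrt p/n$ is sharp. In particular, for one population with one true edge, the constrained estimator with a vanishing tuning parameter can recover the network if and only if $p=o(n^2)$. The least eigenvalue of the Fisher information in this example does not depend on $p$.

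## 1 Introduction

Single-cell RNA sequencing produces small counts, many of them zero, from mixtures of cell types. The Poisson log-normal (PLN) model (Aitchison and Ho, 1989) treats the counts as noisy measurements of a latent normal vector, whose precision matrix is the gene network. Chiquet et al. (2019) estimate this matrix by a lasso-penalized variational likelihood, and Ge and Li (2024) treat several related networks. Tang et al. (2022a) use a mixture of PLN models to cluster the cells and estimate their networks jointly. They also give a variational algorithm, VMPLN.

Tang et al. (2022a,b) prove consistency and support recovery for the global optimizer of the penalized likelihood when $p$ is fixed. As a main obstacle to a high-dimensional theory, Tang et al. (2022a) name the unknown behavior of $\kappa$, the least eigenvalue of the Fisher information. There is reason to expect such a theory. Under irrepresentability, the Gaussian graphical lasso recovers bounded-degree graphs from order $\log p$ samples, with $\lambda$ of order $\sqrt{\log p/n}$ (Ravikumar et al., 2011). For one PLN population, Xiao et al. (2021, 2022) prove high-dimensional sign consistency for convex plug-in estimators, which avoid the full likelihood.

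We show that the penalized likelihood meets an obstruction unrelated to $\kappa$. A zero count puts no lower limit on the latent expression. A gene that is undetected in one cell can therefore act as a switch for that cell, and weak edges from this gene can store the rest of the cell's profile. Without eigenvalue constraints, these spurious hubs defeat the penalty once $p\ge Cn\log n$. With constraints, they defeat it when $\lambda\le c\sqrt p/n$. We prove that this second threshold has the right order. For any number of cell types, a larger constant controls the total estimated edge weight. For one population with a fixed module among independent genes, it excludes every edge outside the module.

Known inconsistency examples for the Gaussian graphical lasso violate irrepresentability (Meinshausen, 2008; Heinävaara et al., 2016), whereas our example has irrepresentability norm zero. The closest mechanism that we know is the penalty's lack of scale invariance, which favors high-variance variables as hubs (see Carter, 2026). There the data fix the scales, while here the optimizer chooses them. Loh and Wainwright (2015) impose an $\ell_1$ side constraint in their theory of nonconvex losses, and the estimators studied here have none.

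Our upper bounds build on the randomized rounding and code-length method of Barron et al. (2008), which Chatterjee and Barron (2014) applied to Gaussian graphical models. We combine it with operator-norm control of the rounding error, an idea from Achlioptas and McSherry (2007). Our edge counts come from bounding a Shtarkov (1987) sum by Warren's (1968) theorem.

Section 2 gives the model and the results, and Section 3 discusses their scope. The proofs are in the supplementary material.

## 2 Model and theoretical properties

### 2.1 The mixture Poisson log-normal model and its estimators

Independently for $i=1,\dots,n$, let
$$
\mathbb P(Z_i=g)=\pi_g,\qquad X_i\mid Z_i=g\sim \mathrm N(\mu_g,\Theta_g^{-1}),\qquad Y_i\mid X_i\sim\prod_{j=1}^p\mathrm{Poisson}(l_ie^{X_{ij}}).
$$
Only the counts $Y_i$ are observed. As in the theory of Tang et al. (2022a), the proportions $\pi_g$, means $\mu_g$ and library sizes $l_i$ are known. The parameter is $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_G)$, with true value $\boldsymbol\Theta^*$.

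Let $\ell_n$ be the log-likelihood. Let $s(\boldsymbol\Theta)$ be the total number of edges in the $G$ networks, and let $R(\boldsymbol\Theta)=\sum_g\sum_{j\ne k}|\Theta_{g,jk}|$ be their total weight. The estimator maximizes
$$
Q_\lambda(\boldsymbol\Theta)=\ell_n(\boldsymbol\Theta)-n\lambda R(\boldsymbol\Theta).
$$
Tang et al. (2022a) define it over the set $\mathcal P$ of all positive definite tuples. Their proofs use the set $\mathcal D$ of tuples with all eigenvalues in a fixed interval $[m,M]\subset(0,\infty)$. We treat both sets.

VMPLN uses variational laws under which the coordinates of $X_i$ are independent normal variables given $Z_i$. Let $\ell_n^V\le\ell_n$ be the supremum of the evidence lower bound over these laws. Up to the scaling of $\lambda$, the VMPLN objective without prespecified zeros is $Q^V_\lambda=\ell^V_n-n\lambda R$ on $\mathcal P$.

Finally, let $\psi(y)=y^ye^{-y}/y!$, with $\psi(0)=1$, be the largest probability that a Poisson law gives to $y$. The saturated log-likelihood $\ell^{\rm sat}=\sum_{i,j}\log\psi(Y_{ij})$ corresponds to one free Poisson mean for every count.

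### 2.2 Theoretical properties

Fix $G$ and $K\ge1$. We use the following conditions.

- **(A1)** For all $g$ and $i$, $\pi_g\ge1/K$, $\|\mu_g\|_\infty\le K$, and $l_i$ is a constant in $[1/K,K]$.
- **(A2)** The eigenvalues of every $\Theta_g^*$ lie in $[m+1/K,\,M-1/K]$.
- **(A3)** $G=1$ and $l_i=1$. The first $q$ genes form a module whose size, mean and precision matrix $\Omega^*$ are fixed. All other genes are isolated in the true network.

The positive constants $c,C$ depend only on $G,K,m,M$ and, under (A3), on the module. "With high probability" means with probability tending to one as $n\to\infty$, where $p$ may depend on $n$.

**Theorem 1.** *Under (A1–A2), there are $c,C$ such that, if $Cn\log n\le p\le e^{cn}$, the following holds with high probability, simultaneously for all $0\le\lambda\le e^{cp/n}$. Every $\boldsymbol\Theta\in\mathcal P$ with $Q_\lambda(\boldsymbol\Theta)\ge\sup_{\mathcal P}Q_\lambda-p$ satisfies*
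$$
\ell_n(\boldsymbol\Theta)\ge\ell^{\rm sat}-Cn^2\log\{p(1+\lambda)\}-p,\qquad s(\boldsymbol\Theta)\ge \frac{c\,np}{\log p}.
$$
*The same holds with $Q^V_\lambda$ in place of $Q_\lambda$.*

Up to a logarithmic factor, the fitted networks have at least as many edges as the data have entries. For bounded $\lambda$ and $p/(n\log n)\to\infty$, the fit approaches the saturated log-likelihood per entry. The tolerance $p$ makes it unnecessary to assume that the supremum is attained. The proof applies unchanged to any nonnegative penalty bounded by $\lambda R$, including SCAD and MCP.

The idea is as follows. Suppose $Y_{ih}=0$, and put the latent value of gene $h$ in cell $i$ at $-\sigma$. Edges of size $1/\sigma$ from $h$ then shift every other gene in that cell by a constant, which gains order $p$ in log-likelihood. In $\mathcal P$, gene $h$ can be given variance $\sigma^2$ at a cost of order $n\log\sigma$, so its edges are almost free. In $\mathcal D$, only $\sigma\lesssim\sqrt p$ is affordable. The edges then have total weight of order $\sqrt p$, and the gain $p$ competes with the penalty $n\lambda\sqrt p$.

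**Theorem 2.** *Under (A1–A2), there are $c,C$ such that, if $Cn\log n\le p\le e^{cn}$ and $R(\boldsymbol\Theta^*)\le n\sqrt p$, the following holds with high probability for all $\lambda\ge0$ and every maximizer $\hat{\boldsymbol\Theta}$ of $Q_\lambda$ over $\mathcal D$.*

*(a) If $\lambda\le c\sqrt p/n$, then $s(\hat{\boldsymbol\Theta})\ge cnp/\log p$ and $R(\hat{\boldsymbol\Theta})\ge cn\sqrt p$.*

*(b) If $\lambda\ge C\sqrt p/n$, then $R(\hat{\boldsymbol\Theta})\le2R(\boldsymbol\Theta^*)+C\sqrt p\log n$.*

When $R(\boldsymbol\Theta^*)=o(n\sqrt p)$, the estimated weight therefore changes order at $\lambda\asymp\sqrt p/n$. The usual choice $\lambda\asymp\sqrt{\log p/n}$ falls under (a) once $p$ is a large multiple of $n\log n$. The next theorem shows that the same threshold governs exact zeros.

**Theorem 3.** *Under (A1–A3), there is $C$ such that the following holds for any $p\ge q$. Suppose that*
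$$
\lambda_n\to0,\qquad \lambda_n\ge C\Big(\frac{\sqrt p}{n}+\sqrt{\frac{\log n}{n}}\Big).
$$
*Then, with high probability, no maximizer of $Q_{\lambda_n}$ over $\mathcal D$ has an edge outside the module. Moreover, its module block maximizes the constrained objective computed from the first $q$ genes alone, and converges in probability to $\Omega^*$.*

Hence fixed-dimensional results for the module, such as Theorem 3 of Tang et al. (2022a), survive the addition of $o(n^2)$ independent genes. They do not survive more. Call the case of (A1–A3) with $q=2$, $\Omega^*_{12}\ne0$, zero means and a fixed common variance for the isolated genes the *one-edge model*.

**Corollary 1.** *In the one-edge model, $\kappa$ is the same positive number for all $p\ge4$, and the irrepresentability norm is zero. Suppose $\log p=o(n)$, and maximize $Q_\lambda$ over $\mathcal D$.*

*(a) Some sequence $\lambda_n\to0$ recovers the network with high probability if and only if $p=o(n^2)$.*

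*(b) If $p\ge Cn^2$, then with high probability no $\lambda\ge0$ recovers it.*

Here the irrepresentability norm is the maximal absolute row sum of $\Gamma_{S^cS}\Gamma_{SS}^{-1}$, where $\Gamma$ is the Fisher information and $S$ the true support. The failure is due to the estimator. By Hoeffding's inequality, thresholding the sample covariances of the indicators $1\{Y_{ij}=0\}$ finds the edge whenever $\log p=o(n)$.

## 3 Discussion

Bounds on $\kappa$ and irrepresentability cannot give the penalized PLN likelihood the high-dimensional guarantees of the Gaussian graphical lasso. The eigenvalue constraint, which looks like a technical device when $p$ is fixed, also changes the estimator. In the one-edge model with $n\log n\ll p\ll n^2$, the constrained estimator can be tuned to recover the network, while the unconstrained one fails for every bounded tuning sequence.

Our results have three limitations. First, like the theorems of Tang et al., they concern global optimization. A local algorithm may stop at a sparse and useful solution, which in the regime of Theorem 1 must be far from optimal for its own objective. Second, we do not prove that $n\log n$ is the exact limit for the unconstrained estimator. Third, the matching support recovery result assumes one population and a fixed module, and mixtures may have a lower limit.

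Lemma S2 below suggests a remedy. Even without eigenvalue constraints, the likelihood can overfit by at most order $\log p$ per free parameter. A penalty on the number of edges therefore cannot be evaded by rescaling.

---

# Supplementary material

## S1 Technical proofs

### S1.1 Notation

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise norms, $\|\cdot\|_{\rm op}$ is the operator norm, and $\langle\cdot,\cdot\rangle$ is the inner product of the Frobenius norm $\|\cdot\|_F$. For a vector, $\|\cdot\|$ is the Euclidean norm. The coordinate vectors are $\mathbf e_j$, and $J(A)$ is the set of indices of the nonzero rows of $A$. Define $\mathcal D'$ like $\mathcal D$, with the interval $[m/2,2M]$. We use both symbols in every dimension.

We always take $n$ large. Put
$$\bar p=\max(p,\,2n\log n),\qquad\text{so that}\qquad \bar p/\log\bar p\ge n.$$
In Theorems 1 and 2, $\bar p=p$. Let $f_i(y;\Theta)$ be the PLN mass function with library size $l_i$, mean $\mu_{Z_i}$ and precision $\Theta$. The true log-likelihood given the labels is
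$$\ell^*=\sum_i\log f_i(Y_i;\Theta^*_{Z_i}).$$

Besides the Hoeffding and Gaussian concentration inequalities, we use three published results.

- **Sign patterns** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). Any $N\ge v$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edN/v)^v$ sign vectors in $\{-,0,+\}^N$.
- **Random matrices** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). Let $E$ be a symmetric $p\times p$ matrix with independent centered entries on and above the diagonal. If $|E_{jk}|\le b$ and $\max_j\sum_k\mathbb EE_{jk}^2\le v$, then $\mathbb P(\|E\|_{\rm op}\ge C\sqrt v+t)\le p\exp\{-t^2/(Cb^2)\}$ for a universal $C$.
- **Covariance bound** (Brascamp and Lieb, 1976). A density proportional to the $\mathrm N(\mu,\Theta^{-1})$ density times a log-concave function has covariance at most $\Theta^{-1}$.

### S1.2 Some lemmas

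**Lemma S1.** *(a) Let $f:\mathbb N\to\mathbb R$ be eventually constant. If $Y$ is PLN with precision at least $(m/2)I$, then for every vector $a$,*
$$\mathbb E\exp\Big[\sum_ja_j\{f(Y_j)-\mathbb Ef(Y_j)\}\Big]\le\exp(C_f\|a\|^2).$$

*(b) Under (A1–A2), all counts are at most $\bar p$ with high probability.*

*(c) If also $p\ge n\log n$, then with high probability every cell has at least $cp$ counts equal to one, and there are distinct genes $h_1,\dots,h_n\le C_0n$ with $Y_{ih_i}=0$. Here $C_0$ is an integer constant.*

**Lemma S2** (Sparse networks overfit little). *Under (A1–A2) and $p\ge2n\log n$, with high probability,*
$$\ell_n(\boldsymbol\Theta)\le\ell^*+C\{p+s(\boldsymbol\Theta)\}\log p\qquad\text{for all }\boldsymbol\Theta\in\mathcal P.$$

**Lemma S3.** *Under (A1), for all data and all $\boldsymbol\Theta,\tilde{\boldsymbol\Theta}\in\mathcal D'$,*
$$\ell_n(\boldsymbol\Theta)\le\ell_n(\tilde{\boldsymbol\Theta})-\langle\nabla\ell_n(\boldsymbol\Theta),\tilde{\boldsymbol\Theta}-\boldsymbol\Theta\rangle+Cn\|\tilde{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2,$$
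*and $\|\nabla\ell_n(\boldsymbol\Theta)\|_\infty\le C\sum_i(p+\|Y_i\|^2)$. The last bound is at most $\bar p^5$ if all counts are at most $\bar p$.*

**Lemma S4** (Rounding). *There are a countable set $\mathcal B$ of symmetric $p\times p$ matrices with zero diagonal, containing $0$, and a length $L:\mathcal B\to[0,\infty)$ with $L(0)=0$, such that:*

*(a) $\sum_{A\ne0}e^{-L(A)}\le1/\bar p$. In particular, $L(A)\ge\log\bar p$ for $A\ne0$.*

*(b) $\min\{|J(A)|\log\bar p,\ n+|J(A)|\}\le2L(A)$.*

*(c) Let $B$ be symmetric with zero diagonal, let $\|S\|_\infty\le\bar p^5$, and let $\gamma\ge0$. Some $A\in\mathcal B$ vanishes wherever $B$ does, has $\|A-B\|_{\rm op}\le m/4$, and satisfies*
$$L(A)+n\|A-B\|_F^2-\langle S,A-B\rangle+\gamma\|A\|_1\le(C\sqrt{\bar p}+2\gamma)\|B\|_1.\tag{S1}$$

**Proof of Lemma S1.** (a) Given $X$, the counts are independent and $f$ is bounded, so Hoeffding's lemma applies. The derivative of $x\mapsto\mathbb E\{f(Y_j)\mid X_j=x\}$ is $le^x\,\mathbb E\{f(Y_j+1)-f(Y_j)\mid X_j=x\}$, where $l$ is the library size. It is bounded because $f$ is eventually constant. The conditional mean of the sum is thus a $C_f\|a\|$-Lipschitz function of $X$, and Gaussian concentration finishes the proof.

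(b) Since $\mathbb EY_{ij}^4\le C$, the failure probability is at most $Cnp/\bar p^4$.

(c) Given the label, each count equals $0$, and equals $1$, with probability at least $2c$. By (a), either value occurs fewer than $ck$ times among $k$ given genes with probability at most $e^{-c'k}$. Take $k=p$ and $k=C_0n$ with $C_0\ge1/c$, and sum over the cells. Every cell then has at least $n$ zeros among the first $C_0n$ genes, so the $h_i$ can be chosen one after another. ∎

**Proof of Lemma S2.** Fix $G$ graphs with $s$ edges in total. Let $\mathcal P_0$ be the set of tuples in $\mathcal P$ supported on them. Let $P_{\boldsymbol\Theta}$ be the law of the count matrix, and put $\mathcal Y=\{0,\dots,p\}^{n\times p}$. We first show that
$$\sum_{y\in\mathcal Y}\sup_{\boldsymbol\Theta\in\mathcal P_0}P_{\boldsymbol\Theta}(y)\le p^{C(p+s)}.\tag{S2}$$

For $\Theta\succ0$, let $w_k(\Theta)$ be the last column of the adjugate of its leading $k\times k$ block, padded with zeros. These vectors are nonzero, and $w_j^T\Theta w_k=0$ for $j<k$. Put $a_k=(w_k^T\Theta w_k)^{-1/2}$. If $\xi$ is standard normal, then $\sum_ka_k\xi_kw_k(\Theta)$ has law $\mathrm N(0,\Theta^{-1})$.

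Independently, draw labels $g_i$ from $\pi$, standard normal vectors $\xi_i$, and unit-rate Poisson processes with arrival times $T_{ij1}<T_{ij2}<\cdots$. For all $\boldsymbol\Theta\in\mathcal P_0$ at once, define
$$X_i(\boldsymbol\Theta)=\mu_{g_i}+\sum_ka_{g_i,k}\,\xi_{ik}\,w_k(\Theta_{g_i}),\qquad Y_{ij}(\boldsymbol\Theta)=\#\{t:\log(T_{ijt}/l_i)\le X_{ij}(\boldsymbol\Theta)\}.$$
Then $Y(\boldsymbol\Theta)$ has law $P_{\boldsymbol\Theta}$.

Regard the $a_{g,k}$ as additional free variables. For a fixed outcome of the draws, each $X_{ij}$ is a polynomial of degree at most $p$ in $2Gp+s$ variables. The signs of the $np(p+1)$ polynomials $X_{ij}-\log(T_{ijt}/l_i)$, $t\le p+1$, determine whether $Y(\boldsymbol\Theta)\in\mathcal Y$ and, if so, its value. By the sign pattern bound, $Y(\boldsymbol\Theta)$ takes at most $p^{C(p+s)}$ values in $\mathcal Y$. For any choice of one $\boldsymbol\Theta_y\in\mathcal P_0$ for each $y$, it follows that
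$$\sum_{y\in\mathcal Y}P_{\boldsymbol\Theta_y}(y)=\mathbb E\,\#\{y\in\mathcal Y:Y(\boldsymbol\Theta_y)=y\}\le p^{C(p+s)}.$$
This proves (S2).

For the actual data, the left side of (S2) is the expectation of $1\{Y\in\mathcal Y\}\sup_{\mathcal P_0}e^{\ell_n-\ell^*}$. There are at most $(Gp^2)^s$ choices of graphs with $s$ edges. Markov's inequality, a union bound over the graphs and $s$, and Lemma S1(b) give the result. ∎

**Proof of Lemma S3.** On $\mathcal D'$, the Hessian of $\log\det$ is at least $-4/m^2$ times the identity. Hence each complete-data density, multiplied by $\exp(C\|\boldsymbol\Theta\|_F^2)$, is log-convex in $\boldsymbol\Theta$. Sums and integrals preserve log-convexity. So $\ell_n+Cn\|\cdot\|_F^2$ is convex, which gives the first inequality.

Consider one cell with counts $y$ of probability $P(y)$, and put $u=X-\mu_Z$. Its gradient in $\Theta_g$ is $\frac12\mathbb E[1\{Z=g\}(\Theta_g^{-1}-uu^T)\mid y]$. By Jensen's inequality,
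$$\frac m8\,\mathbb E(\|u\|^2\mid y)\le\log\frac{\mathbb E\exp(m\|u\|^2/8)}{P(y)}\le Cp-\mathbb E\log P(y\mid X)\le C(p+\|y\|^2).$$
This gives the gradient bound. ∎

**Proof of Lemma S4.** Put $r_0=\sqrt{\bar p}/\log\bar p$ and $\delta=\min(m/4,1)$. Let $\varepsilon\le\delta/2$ be a small positive constant.

*Step 1: the set and the lengths.* A description consists of an integer vector $v_0$ indexed by the pairs $j<k$, a set $H$ of genes, and, for each $j\in H$, an integer $d_j>r_0$ and a vector $v_j\in\mathbb Z^p$ with $j$th entry zero. It describes the matrix
$$A=\frac{\varepsilon}{r_0}\sum_{j<k}v_{0,jk}(\mathbf e_j\mathbf e_k^T+\mathbf e_k\mathbf e_j^T)+\sum_{j\in H}\frac{\varepsilon}{d_j}(\mathbf e_jv_j^T+v_j\mathbf e_j^T),$$
and its length is
$$4\|v_0\|_1\log\bar p+\sqrt{\bar p}\sum_{j\in H}\big(3d_j+\|v_j\|_1/d_j\big).$$
Let $\mathcal B$ be the set of described matrices, and let $L(A)$ be the least length of a description of $A$.

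For $\theta>0$ we have $\sum_{k\in\mathbb Z}e^{-\theta|k|}=1+2/(e^\theta-1)\le e^{2/\theta}$. Thus, in the sum of $e^{-\text{length}}$ over all descriptions, $v_0$ contributes a factor at most $1+C\bar p^{-2}$. Each gene contributes a factor at most
$$1+\sum_{d>r_0}e^{-3\sqrt{\bar p}\,d}e^{2\sqrt{\bar p}\,d}\le1+\bar p^{-3}.$$
Removing the empty description proves (a).

For (b), take a shortest description. If $H$ is empty, then $|J(A)|\le2\|v_0\|_1$, so $|J(A)|\log\bar p\le L(A)$. Otherwise $L(A)\ge\sqrt{\bar p}\,r_0\ge n$. The term for $j\in H$ touches at most $1+\min(p,\|v_j\|_1)$ genes, and $\min(p,k)\le\sqrt{pk}\le\sqrt p\,(d+k/d)/2$. Hence $|J(A)|\le L(A)$ as well.

*Step 2: random rounding.* Let $r_j=\sum_k|B_{jk}|$ and $H=\{j:r_j>r_0\}$. Put $d_j=\lceil r_j\rceil\le2r_j$ for $j\in H$, and $d_j=r_0$ otherwise. Independently for $j<k$, round $B_{jk}$ without bias to one of the two neighboring multiples of $\eta_{jk}=\varepsilon/\max(d_j,d_k)$. Call the resulting symmetric matrix $A$, and put $E=A-B$. Zeros are preserved, $\mathbb E|A_{jk}|=|B_{jk}|$, and $\mathbb EE_{jk}^2\le\eta_{jk}|B_{jk}|$.

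Assign each pair that meets $H$ to an endpoint with the larger $d_j$, and assign the other pairs to $v_0$. This gives a description of $A$ with $\mathbb E\|v_j\|_1\le d_jr_j/\varepsilon$ and $\mathbb E\|v_0\|_1\le r_0\|B\|_1/\varepsilon$. Since $n/r_0\le\sqrt{\bar p}$,
$$\mathbb E\{L(A)+n\|E\|_F^2+\gamma\|A\|_1\}\le(C\sqrt{\bar p}+\gamma)\|B\|_1.\tag{S3}$$

*Step 3: the operator norm.* Each row of $E$ has total variance at most $\varepsilon r_j/d_j\le\varepsilon$, and $|E_{jk}|\le\varepsilon/r_0$. For small $\varepsilon$, the random matrix bound shows that the event $\mathcal F=\{\|E\|_{\rm op}>\delta\}$ has probability at most $pe^{-cr_0^2}$. This is smaller than any fixed power of $1/\bar p$.

If $\|B\|_1\le\delta/2$, then $H$ is empty and $\mathcal F$ requires at least two nonzero pairs in $A$. In that case we also have $\mathbb P(\mathcal F)\le(r_0\|B\|_1/\varepsilon)^2$, and we take the geometric mean of the two bounds. In all cases,
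$$\mathbb P(\mathcal F)\le\min(1/2,\ \bar p^{-10}\|B\|_1).$$
Because $\mathbb EE=0$ and $|\langle S,E\rangle|\le\bar p^7$, we obtain $|\mathbb E[\langle S,E\rangle1_{\mathcal F^c}]|\le\|B\|_1$. Together with (S3), this bounds the conditional mean, given $\mathcal F^c$, of the left side of (S1) by its right side. Some outcome in $\mathcal F^c$ therefore satisfies (S1). ∎

### S1.3 Proof of Theorem 1

The theorem rests on a deterministic construction.

**Lemma S5** (Interpolation). *Assume (A1) and $p\ge n$. Suppose that all counts are at most $p$, and that $Y_{ih_i}=0$ for distinct genes $h_1,\dots,h_n$. Then, for every $\lambda\ge0$,*
$$\sup_{\mathcal P}Q_\lambda\ge\sup_{\mathcal P}Q^V_\lambda\ge\ell^{\rm sat}-C_1n^2\log\{p(1+\lambda)\}.$$

**Proof of Theorem 1.** Work on the events of Lemmas S1 and S2, which do not involve $\lambda$. Both $Q_\lambda$ and $Q_\lambda^V$ are at most $\ell_n$, so Lemma S5 gives the first conclusion.

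Each true covariance matrix is at least $I/M$. Given the label, we may therefore write $X=X'+\xi/\sqrt M$, with $\xi$ standard normal and independent of $X'$. Given $X'$, the counts are independent, and each takes the value $y$ with probability at most $\psi(y)$. For $y=1$, this improves to $\rho_0\psi(1)$ with $\rho_0=\rho_0(M)<1$. Indeed, the function $x\mapsto\mathbb E\exp(x+\xi_1/\sqrt M-e^{x+\xi_1/\sqrt M})$ is continuous, vanishes at infinity and is everywhere less than $\psi(1)$. Lemma S1(c) now gives
$$\ell^*\le\ell^{\rm sat}-c_1np.$$

If $C$ is large and $c$ is small, the assumptions on $p$ and $\lambda$ imply $C_1n^2\log\{p(1+\lambda)\}+p\le c_1np/2$. Hence $\ell_n(\boldsymbol\Theta)\ge\ell^*+c_1np/2$. By Lemma S2, $p+s(\boldsymbol\Theta)$ is at least a fixed multiple of $np/\log p$. Since $\log p\le cn$, the term $p$ can be absorbed when $c$ is small. ∎

**Proof of Lemma S5.** Put $H=\{h_1,\dots,h_n\}$, $\sigma=(1+\lambda)p^{10}$ and
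$$t_{ij}=\log\{\max(Y_{ij},1/p)/l_i\}-\mu_{1j},$$
so that $|t_{ij}|\le p$. Set $\Theta_g=I$ for $g\ge2$, and define $\Theta_1$ by
$$u^T\Theta_1u=\frac1{\sigma^2}\sum_{i=1}^nu_{h_i}^2+p^2\sum_{k\notin H}\Big(u_k+\frac1\sigma\sum_{i=1}^nt_{ik}u_{h_i}\Big)^2.\tag{S4}$$
This matrix is positive definite, with determinant $\sigma^{-2n}p^{2(p-n)}$. Its off-diagonal entries are at most $p^3/\sigma$ in absolute value. Hence $n\lambda R(\boldsymbol\Theta)\le1$.

For cell $i$, choose the variational law with label $1$ and $u=X_i-\mu_1\sim\mathrm N(a_i,p^{-2}I)$. Here $a_{ih_i}=-\sigma$, and $a_{ij}=t_{ij}$ for $j\ne h_i$.

If $y=Y_{ij}\ge1$, the expected Poisson log-likelihood of this entry is $\log\psi(y)-y(e^{1/(2p^2)}-1)\ge\log\psi(y)-1/p$. If $y=0$, it is at least $-2/p$. This includes the entry $h_i$, since $-\sigma\le t_{ih_i}$. The total over the cell is at least $\sum_j\log\psi(Y_{ij})-2$.

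In the mean of the $k$th bracket of (S4), the term from $h_i$ cancels $t_{ik}$, and the remainder is at most $p^3/\sigma$ in absolute value. The variance of the bracket is at most $p^{-2}+p/\sigma^2$. Consequently
$$\mathbb E\,u^T\Theta_1u\le1+(p-n)+4p^9/\sigma^2\le p.$$
The Kullback–Leibler divergence of $\mathrm N(a_i,p^{-2}I)$ from $\mathrm N(0,\Theta_1^{-1})$ is therefore
$$\tfrac12\{\mathbb E\,u^T\Theta_1u-p-\log\det\Theta_1+2p\log p\}\le n\log(\sigma p).$$
The label contributes $\log\pi_1\ge-\log K$. Summing over the cells gives
$$Q_\lambda^V(\boldsymbol\Theta)\ge\ell^{\rm sat}-n(2+\log K)-n^2\log(\sigma p)-1.\qquad∎$$

### S1.4 Proof of Theorem 2

**Lemma S6** (Hubs with bounded eigenvalues). *Under (A1–A2) and $p\ge n\log n$, with high probability some $\boldsymbol\Theta\in\mathcal D$ satisfies*
$$\ell_n(\boldsymbol\Theta)\ge\ell^*+c_2np,\qquad R(\boldsymbol\Theta)\le R(\boldsymbol\Theta^*)+C_2n\sqrt p.$$

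**Lemma S7.** *Under (A1–A2), with high probability,*
$$\ell_n(\boldsymbol\Theta)\le\ell^*+C_3\sqrt{\bar p}\,R(\boldsymbol\Theta)+C_3p\log n\qquad\text{for all }\boldsymbol\Theta\in\mathcal D.$$

**Proof of Theorem 2.** (a) Compare $\hat{\boldsymbol\Theta}$ with the tuple in Lemma S6. For small $c$,
$$\ell_n(\hat{\boldsymbol\Theta})\ge Q_\lambda(\hat{\boldsymbol\Theta})\ge\ell^*+c_2np-(1+C_2)\lambda n^2\sqrt p\ge\ell^*+c_2np/2.$$
Lemma S2 gives the bound on $s(\hat{\boldsymbol\Theta})$, as in Theorem 1. Lemma S7 gives the bound on $R(\hat{\boldsymbol\Theta})$.

(b) We have $\ell_n(\boldsymbol\Theta^*)\ge\ell^*-n\log K$. The inequality $Q_\lambda(\hat{\boldsymbol\Theta})\ge Q_\lambda(\boldsymbol\Theta^*)$ and Lemma S7 yield
$$(n\lambda-C_3\sqrt p)R(\hat{\boldsymbol\Theta})\le n\lambda R(\boldsymbol\Theta^*)+C_3p\log n+n\log K.$$
The claim follows when $n\lambda\ge2C_3\sqrt p$. ∎

**Proof of Lemma S6.** We condition on the labels. Put $u_i=X_i-\mu_{Z_i}$. Let $b_i$ and $V_i$ be the mean and covariance of $u_i$ given $Y_i$ under the true model. The Poisson likelihood is log-concave in $u_i$, so $V_i\preceq I/m$. Let $\Pi$ be the projection onto the first $C_0n$ coordinates. Put $w_i=(I-\Pi)b_i$, and let $W$ have rows $w_i^T$.

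*Step 1.* We claim that, with high probability,
$$\|W\|_{\rm op}\le C\sqrt p,\qquad\sum_i\|w_i\|^2\ge c_3np,\qquad\sum_i\big(\|\Pi b_i\|^2+\|\Pi\Theta^*_{Z_i}b_i\|^2\big)\le n^2\sqrt{\log n}.\tag{S5}$$

The matrix $U$ with rows $u_i^T$ consists of $G$ blocks of identically distributed normal rows. Thus $\mathbb E\|U\|_{\rm op}\le C\sqrt p$. Jensen's inequality and Gaussian concentration give $\mathbb Ee^{\|W\|_{\rm op}}\le\mathbb Ee^{\|U\|_{\rm op}}\le e^{C\sqrt p}$, which proves the first bound.

Gaussian integration by parts gives
$$\mathrm{Cov}(b_{ij},1\{Y_{ij}=0\})=\mathrm{Cov}(u_{ij},1\{Y_{ij}=0\})=-\mathrm{Var}(u_{ij})\,\mathbb P(Y_{ij}=1)\le-c.$$
Hence $\mathbb Eb_{ij}^2\ge c^2$. The vectors $w_i$ are independent and $\mathbb E\|w_i\|^4\le Cp^2$, so Chebyshev's inequality proves the second bound. The third sum has mean at most $Cn^2$ by Jensen's inequality, and Markov's inequality applies.

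*Step 2.* Take the genes $h_i\le C_0n$ from Lemma S1(c). Set
$$\Delta=\frac{\alpha}{\sqrt p}\sum_i(\mathbf e_{h_i}w_i^T+w_i\mathbf e_{h_i}^T),\qquad\Theta_g=\Theta_g^*+\Delta.$$
Since the $h_i$ are distinct, $\|\Delta\|_{\rm op}\le2\alpha\|W\|_{\rm op}/\sqrt p\le1/K$ for a small constant $\alpha>0$. So $\boldsymbol\Theta\in\mathcal D$. Also, $\Delta$ has rank at most $2n$, and $\|\Delta\|_1\le2\alpha\sum_i\|w_i\|\le Cn\sqrt p$.

*Step 3.* Fix $i$, and write $g=Z_i$, $h=h_i$ and $\sigma=\beta\sqrt p$, where $\beta=\alpha c_3/M$. Let $\phi_\Theta$ be the $\mathrm N(0,\Theta^{-1})$ density. In the integral for $f_i(Y_i;\Theta_g)$, substitute $u-\sigma\mathbf e_h$ for $u$. This can only increase the Poisson factor, because $Y_{ih}=0$. Therefore
$$\frac{f_i(Y_i;\Theta_g)}{f_i(Y_i;\Theta_g^*)}\ge\int\frac{\phi_{\Theta_g}(u-\sigma\mathbf e_h)}{\phi_{\Theta^*_g}(u)}\,\mathbb P(u_i\in du\mid Y_i).$$
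This holds for every matrix $\Theta_g$, including ours, which depends on the data. By Jensen's inequality, the logarithm of the left side is at least
$$\frac12\log\frac{\det\Theta_g}{\det\Theta^*_g}-\frac12\mathrm{tr}(\Delta V_i)-\frac12b_i^T\Delta b_i+\sigma(\Theta_g^*b_i)_h+\sigma(\Delta b_i)_h-\frac{M\sigma^2}2.$$

The first two terms are at least $-Cn$, by the rank bound. The next two are at least $-C\sqrt p\,(\|\Pi b_i\|+\|\Pi\Theta^*_gb_i\|)$, since $b_i^T\Delta b_i=2(\Pi b_i)^T\Delta w_i$. The fifth equals $\alpha\beta\|w_i\|^2$. Sum over $i$, and use (S5), the Cauchy–Schwarz inequality and $n^2\sqrt{\log n}=o(np)$. This gives
$$\ell_n(\boldsymbol\Theta)\ge\sum_i\log\{\pi_{Z_i}f_i(Y_i;\Theta_{Z_i})\}\ge\ell^*+\Big(\frac{\alpha^2c_3^2}{2M}-o(1)\Big)np.\qquad∎$$

**Proof of Lemma S7.** Consider the tuples $\tilde{\boldsymbol\Theta}\in\mathcal D'$ whose off-diagonal parts $A_g$ lie in $\mathcal B$ and whose diagonal entries lie in $n^{-1/2}\mathbb Z$. There are at most $n^{Gp}$ possible diagonals, and $\mathbb E\exp\{\ell_n(\tilde{\boldsymbol\Theta})-\ell^*\}=1$ for each tuple. By Markov's inequality and Lemma S4(a), with high probability all these tuples satisfy
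$$\ell_n(\tilde{\boldsymbol\Theta})\le\ell^*+\sum_gL(A_g)+(Gp+1)\log n.$$

Let $\boldsymbol\Theta\in\mathcal D$ have off-diagonal parts $B_g$, and let $C'\ge1$ exceed the constant in Lemma S3. On the event of Lemma S1(b), apply Lemma S4(c) to $B_g$ with $\gamma=0$ and $S_g=\nabla_{\Theta_g}\ell_n(\boldsymbol\Theta)/C'$. Round each diagonal entry to $n^{-1/2}\mathbb Z$, upward if the corresponding entry of the gradient is positive and downward otherwise. We call this *rounding along the gradient*. Its contribution to $\langle\nabla\ell_n(\boldsymbol\Theta),\tilde{\boldsymbol\Theta}-\boldsymbol\Theta\rangle$ is nonnegative.

The rounded tuple lies in $\mathcal D'$, and Lemma S3 gives
$$\ell_n(\boldsymbol\Theta)\le\ell^*+Cp\log n+C'\sum_g\big\{L(A_g)+n\|A_g-B_g\|_F^2-\langle S_g,A_g-B_g\rangle\big\}.$$
Now apply (S1). ∎

### S1.5 Proof of Theorem 3

To obtain exact zeros, we must remove the term $p\log n$ from Lemma S7. We do so by rounding the diagonal only at genes that the rounded network touches.

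Let $\mathcal C=\{1,\dots,q\}$. Consider a nonzero $A\in\mathcal B$ that vanishes on $\mathcal C\times\mathcal C$, and put $J=J(A)\setminus\mathcal C$. Let $\mathcal G(A)$ be the set of matrices $\Psi\in\mathcal D'$ indexed by $\mathcal C\cup J$ such that:

- the entries of $\Psi_{\mathcal{CC}}$ lie in $n^{-1}\mathbb Z$;
- the diagonal entries on $J$ lie in $n^{-1/2}\mathbb Z$;
- all other entries agree with $A$.

Let $P_\Psi$ be the corresponding law of one cell's counts on $\mathcal C\cup J$, and let $P^*$ be the true law. Define
$$\Lambda_\Psi(y)=\frac{P_\Psi(y_J\mid y_{\mathcal C})}{P^*(y_J)},\qquad\rho(\Psi)=\mathbb E_{P^*}\Lambda_\Psi^{1/2}\le1.$$

**Lemma S8.** *(a) $\sum_{\Psi\in\mathcal G(A)}\rho(\Psi)^{n/2}\le e^{CL(A)}$.*

*(b) For every $\zeta>0$ there is $c_\zeta>0$ such that $\rho(\Psi)\le e^{-c_\zeta}$ whenever $\|(\Psi^{-1})_{J\mathcal C}\|_\infty\ge\zeta$.*

**Proof of Theorem 3.** Write $\lambda=\lambda_n$. Let $\ell^{\mathcal C}(\Omega)$ be the log-likelihood of the module alone, and let $\ell^j(\theta)$ be that of gene $j$ alone with precision $\theta$. The maximum of $Q_\lambda$ over matrices in $\mathcal D$ with no edge outside the module is
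$$Q^\circ=\max_{\Omega\in\mathcal D}\{\ell^{\mathcal C}(\Omega)-n\lambda R(\Omega)\}+\sum_{j\notin\mathcal C}\max_{\theta\in[m,M]}\ell^j(\theta).$$

*Step 1: the good event.* By the gradient bound of Lemma S3 in dimension $q$ and the law of large numbers, $\ell^{\mathcal C}/n$ converges uniformly on $\mathcal D'$. Its limit is uniquely maximized at $\Omega^*$, since the first two moments identify a PLN law. As $\lambda\to0$, all maximizers of the module's objective over $\mathcal D'$ converge to $\Omega^*$, which is interior to $\mathcal D$. So, with high probability, replacing $\mathcal D$ by $\mathcal D'$ in the first maximum does not change $Q^\circ$.

Next, $\rho(\Psi)^{-n/2}\prod_i\Lambda_\Psi(Y_i)^{1/2}$ has mean $\rho(\Psi)^{n/2}$. Weight it by $e^{-(C+1)L(A)}$ and sum over $A\ne0$ and $\Psi\in\mathcal G(A)$. By Lemmas S8(a) and S4(a), the sum has mean at most $1/\bar p$. Hence, with high probability, for all such $A$ and $\Psi$,
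$$\sum_i\log\Lambda_\Psi(Y_i)\le CL(A)+n\log\rho(\Psi).\tag{S6}$$
We work on these events and that of Lemma S1(b).

*Step 2: rounded matrices.* Let $\Theta\in\mathcal D$. Obtain $B$ from $\Theta$ by setting its diagonal and its module block to zero. Let $A\in\mathcal B$ vanish wherever $B$ does, with $\|A-B\|_{\rm op}\le m/4$.

If $A=0$, put $\tilde\Theta=\Theta-B$, which lies in $\mathcal D$. Otherwise, obtain $\tilde\Theta$ from $\Theta-B+A$ by rounding the module block to $n^{-1}\mathbb Z$ and the diagonal on $J$ to $n^{-1/2}\mathbb Z$, both along $\nabla\ell_n(\Theta)$. Then $\tilde\Theta\in\mathcal D'$. Its block $\Psi$ on $\mathcal C\cup J$ lies in $\mathcal G(A)$, and all other genes are isolated. We claim that
$$\ell_n(\tilde\Theta)-n\lambda R(\Theta_{\mathcal{CC}})\le Q^\circ+CL(A)+\tfrac14n\lambda\|A\|_1.\tag{S7}$$

For $A=0$ this follows from the definition of $Q^\circ$. For $A\ne0$, let $\Sigma=\Psi^{-1}$ and $\Omega=(\Sigma_{\mathcal{CC}})^{-1}\in\mathcal D'$. Factorizing the likelihood and using Step 1,
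$$
\begin{aligned}
\ell_n(\tilde\Theta)&=\ell^{\mathcal C}(\Omega)+\sum_i\log\Lambda_\Psi(Y_i)+\sum_{j\in J}\ell^j(\Theta^*_{jj})+\sum_{j\notin\mathcal C\cup J}\ell^j(\Theta_{jj})\\
&\le Q^\circ+n\lambda R(\Omega)+CL(A)+n\log\rho(\Psi).
\end{aligned}
$$
The identity $\Psi\Sigma=I$ gives $\Omega-\Psi_{\mathcal{CC}}=A_{\mathcal CJ}\Sigma_{J\mathcal C}\Omega$. Therefore
$$R(\Omega)\le R(\Theta_{\mathcal{CC}})+q^2/n+C_4\|\Sigma_{J\mathcal C}\|_\infty\|A\|_1.$$
Put $\zeta=1/(4C_4)$. If $\|\Sigma_{J\mathcal C}\|_\infty<\zeta$, then (S7) follows because $\rho(\Psi)\le1$. Otherwise, Lemma S8(b) gives $n\lambda R(\Omega)+n\log\rho(\Psi)\le n(C\lambda-c_\zeta)\le0$, and (S7) follows again.

*Step 3: conclusion.* When $A\ne0$, rounding the module block and the diagonal adds at most $q^2+|J|\le CL(A)$ to $n\|\tilde\Theta-\Theta\|_F^2$, by Lemma S4(a,b). Lemma S3 and (S7) thus give a constant $C'\ge1$ such that, for every $A$ as in Step 2,
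$$Q_\lambda(\Theta)\le Q^\circ+C'\{L(A)+n\|A-B\|_F^2\}-\langle\nabla\ell_n(\Theta),A-B\rangle+\tfrac14n\lambda\|A\|_1-n\lambda\|B\|_1.$$
Choose $A$ by Lemma S4(c), with $S=\nabla\ell_n(\Theta)/C'$ and $\gamma=n\lambda/(4C')$. We obtain
$$Q_\lambda(\Theta)\le Q^\circ-\big(\tfrac12n\lambda-C\sqrt{\bar p}\big)\|B\|_1.$$
The bracket is positive by the assumption on $\lambda$. Every maximizer therefore has $B=0$ and attains $Q^\circ$. Its module block maximizes the module's objective and is consistent by Step 1. ∎

**Proof of Lemma S8.** Define the law $P'(y)=P^*(y_{\mathcal C})P_\Psi(y_J\mid y_{\mathcal C})$. Under (A3), $\rho(\Psi)=\sum_y\{P^*(y)P'(y)\}^{1/2}$ is the Hellinger affinity of $P^*$ and $P'$.

(a) Put $F(\Psi)=((\Psi^{-1})_{jj})_{j\in J}$ and $F^*=(1/\Theta^*_{jj})_{j\in J}$. We first show that
$$\rho(\Psi)\le C\exp\{-c\|F(\Psi)-F^*\|^2\}.\tag{S8}$$

Let $f(y)=\min(y,k)$, and let $Y$ be univariate PLN with latent mean $\mu$ and variance $v$. The derivative of $\mathbb Ef(Y)$ in $v$ is the expectation of $f(Y)$ times the normal score. By the Cauchy–Schwarz inequality, it converges to $\partial_v\mathbb EY=\frac12e^{\mu+v/2}$ as $k\to\infty$, uniformly for $|\mu|\le K$ and $v\in[1/(2M),2/m]$. Fix $k$ so that this derivative is bounded below by a positive constant. Then $a_j=\mathbb E_{P_\Psi}f(Y_j)-\mathbb E_{P^*}f(Y_j)$ satisfies $\|a\|\ge c\|F(\Psi)-F^*\|$.

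Put $T=t\sum_{j\in J}a_jf(Y_j)$. The Cauchy–Schwarz inequality gives $\rho(\Psi)^2\le\mathbb E_{P^*}e^T\,\mathbb E_{P'}e^{-T}$. The density $dP'/dP_\Psi=P^*(y_{\mathcal C})/P_\Psi(y_{\mathcal C})$ is a conditional expectation of the $q$-dimensional normal density ratio $\phi_{\Omega^*}/\phi_\Omega$, where $\Omega=((\Psi^{-1})_{\mathcal{CC}})^{-1}$. Its $L^r(P_\Psi)$ norm is bounded for $r=1+m/(4M)$, because $r\Omega^*-(r-1)\Omega\succeq(m/2)I$. Hölder's inequality and Lemma S1(a) now give
$$\rho(\Psi)^2\le C\exp(-t\|a\|^2+Ct^2\|a\|^2).$$
A small constant $t>0$ proves (S8).

There are at most $(Cn)^{q^2}\le e^{CL(A)}$ possible module blocks. Fix one, and regard $F$ as a function of the diagonal $d$ on $J$, over the convex set where $\Psi\in\mathcal D'$. It is the gradient of $\log\det\Psi$, whose Hessian is at most $-(2M)^{-2}I$. Thus $\|F(d)-F(d')\|\ge c\|d-d'\|$.

Let $d_0$ minimize $\|F(d)-F^*\|$ over the grid. The triangle inequality gives $\|F(d)-F^*\|\ge c\|d-d_0\|/2$. By (S8), the sum of $\rho^{n/2}$ over the diagonals is at most
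$$C^n\sum_{z\in\mathbb Z^J}e^{-c\|z\|^2}\le C^{n+|J|}.$$
It is also at most the number of diagonals, which is at most $\bar p^{|J|}$. Lemma S4(b) completes the proof.

(b) Choose $j\in J$ and $k\in\mathcal C$ with $|(\Psi^{-1})_{jk}|\ge\zeta$. Passing to the marginals on $\mathcal C\cup\{j\}$ can only increase the affinity. The marginal affinity is a continuous function of $\mu_j$, $\Theta^*_{jj}$ and a $(q+1)$-dimensional covariance matrix, and these range over a fixed compact set. It equals one only if $Y_j$ and $Y_{\mathcal C}$ are independent under $P_\Psi$. This is impossible, because under $P_\Psi$
$$\mathrm{Cov}(Y_j,Y_k)=\mathbb EY_j\,\mathbb EY_k\,\big[\exp\{(\Psi^{-1})_{jk}\}-1\big]\ne0.$$
Compactness gives the claim. ∎

### S1.6 Proof of Corollary 1

Divide the genes into the independent blocks $\{1,2\},\{3\},\dots,\{p\}$. For one cell, put $b_j=\mathbb E(X_j\mid Y)$. This variable is centered and depends only on the block of $j$. The score for an entry $\Theta_{jk}$ joining two blocks is $-b_jb_k$. It is uncorrelated with every within-block score, and with every score joining a different pair of blocks.

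The true support consists exactly of the within-block entries, so $\Gamma_{S^cS}=0$. Moreover, $\Gamma$ is block diagonal with four kinds of blocks, all of which already occur when $p=4$. It is positive definite for $p=4$ by Theorem 1 of Tang et al. (2022a), which gives a positive definite Fisher information in each fixed dimension. Hence $\kappa$ is positive and the same for all $p\ge4$.

(a) If $p=o(n^2)$, the lower bound on $\lambda_n$ in Theorem 3 tends to zero. With that choice there is no false edge, and the true edge is retained by consistency. If $p\ne o(n^2)$, then $\sqrt p/n$ is bounded away from zero along a subsequence. Along it, any $\lambda_n\to0$ eventually falls under Theorem 2(a).

(b) Theorem 2(a) covers $\lambda\le c\sqrt p/n$. By Lemma S3 in dimension two, with high probability $\|\nabla\ell^{\mathcal C}\|_\infty\le C_5n$ on $\mathcal D$. If $p\ge Cn^2$ with $C$ large, every remaining $\lambda$ exceeds $C_5$. Suppose a maximizer had the true graph. Deleting its edge would keep it in $\mathcal D$ and raise $Q_\lambda$ by at least $2n(\lambda-C_5)|\hat\Theta_{12}|>0$, a contradiction. ∎
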